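# Minimax Delay of Reinforcement Learning for Respondent-Driven Sampling in Well-Mixed Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In respondent-driven sampling (RDS), each wave of participants recruits the next. A poor choice of coupons therefore slows the study and shrinks the data from which a better choice could be learned. We ask how many waves are lost by having to learn the coupon rule. We assume that recruitment is well mixed, that random allocation is supercritical, and that a given class of rules contains a growth-optimal one. Latent traits and sampling without replacement are allowed. For every class, every target sample size, and every number of seeds above a constant, we determine the minimax delay up to multiplicative and additive constants. It is a version of Talagrand's chaining functional $\gamma_\alpha$ at the endpoint $\alpha=\infty$. The delay stays bounded as the target grows exactly when this functional is finite. It is $O(\log\log|\Pi|)$ for a finite class $\Pi$ and $O(\log p)$ for linear rules in $p$ covariates. If the class contains no optimal rule, we match its best member with $O(\log\log n)$ further waves for a sample of size $n$. The upper bounds hold on sparse latent space networks until a constant fraction of the population has been recruited.

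---

Respondent-driven sampling reaches hidden populations by giving participants coupons to pass to their contacts (Heckathorn, 1997). Which coupon works best depends on the participant and is seldom known in advance. McFall et al. (2021) used a pilot study to choose an allocation rule. Weltz et al. (2025) proposed learning the rule within a single study, by reinforcement learning (RL) over a class of policies with a branching process as the working model.

One objective named by Weltz et al. is to reach as many people as possible in limited time. Their theory does not say what learning costs for this objective. It assumes that the working model is correct and takes the growth rate of the sample as given. It then bounds the error of the final estimated policy over a bounded remaining budget. When coupons affect the number of recruits, however, mistakes compound: a recruit lost in an early wave takes a whole subtree with them.

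We measure the cost of learning by the *delay*, the number of extra waves needed to reach a target sample size. The delay turns out to have a geometric description. By wave $k$ the study has collected exponentially many observations, enough to choose among doubly exponentially many rules. Sets of size $2^{2^k}$ are the building blocks of generic chaining (Talagrand, 2005). We show that every chaining of the policy class yields a design, and that every design yields a chaining.

Growth-optimal control of a *known* branching process is classical (Rothblum and Whittle, 1982; see also Mannor and Xu, 2012). Recent work on peer referral concerns how to plan a fixed coupon budget (Pan et al., 2026; Kong et al., 2026). Learning in branching decision processes has been studied with finitely many observed types and repeated episodes (Hahn et al., 2021; Du and Chen, 2022). Our study is run once and generates its own participants. One could divide the sample among the rules and let the best lineage take over, in the manner of Cover (1991). This costs on the order of $\log|\Pi|$ waves, exponentially more than is necessary.

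Our contributions, under the assumptions of Section 1, are: (1) a design that fits no model of recruitment; (2) matching upper and lower bounds on the delay for every policy class that contains a growth-optimal rule; (3) upper bounds when the class contains no such rule; and (4) an extension of the upper bounds to finite networks sampled without replacement.

Section 1 describes the process. Section 2 gives the design and the main theorem. Section 3 treats misspecified classes and finite networks. Proofs are in the Supplemental Materials.

## 1 Setup and Notation

Each individual has a state $u\in\mathcal U$, of which the researcher sees only the covariates $x(u)\in\mathcal X$. Both spaces are standard Borel. The state may include a latent network position, so the covariates need not be Markov along referral chains. There is a set $\mathcal A$ of $K\ge2$ coupon allocations.

Wave $0$ consists of $s$ seeds with arbitrary states. Wave $j+1$ consists of the recruits of wave $j$. Participants $i=1,2,\dots$ are processed one at a time, wave by wave. At step $i$ the researcher sees $X_i=x(U_i)$, chooses $A_i\in\mathcal A$, and sees how many people $i$ recruits. The states of these recruits form a counting measure $\xi_i$ with at most $L$ points.

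A *design* chooses $A_i$ from the observations so far and independent randomness. A *strategy* may also use the states of the enrolled participants and knowledge of the population. Let $\mathcal F_{i-1}$ contain the history before step $i$, including these states. Let $e_i$ be the number of people enrolled before step $i$, counting those still waiting to be processed. We write $\mu(f)=\int f\,d\mu$ and $\|f\|=\sup|f|$.

Fix constants $1<m<L\le\kappa$ and a probability measure $\nu$ on $\mathcal X$. These are known to the researcher. The objects $M_a$, $N$ and $\rho$ below are not.

**Assumption 1 (Approximate branching).** There are kernels $M_a$, $a\in\mathcal A$, with $M_a(u,\mathcal U)\le L$, and a number $N\in(0,\infty]$, such that under every strategy and for all measurable $f:\mathcal U\to[0,1]$,
$$\big|\mathbb E\{\xi_i(f)\mid\mathcal F_{i-1},A_i\}-M_{A_i}f(U_i)\big|\le e_i/N .$$

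**Assumption 2 (Mixing).** There is a probability measure $\rho$ with $\kappa^{-1}\rho\le M_a(u,\cdot)\le\kappa\rho$ for all $u$ and $a$. The law of $x(U)$ under $\rho$ is at most $\kappa\nu$.

A controlled branching process satisfies Assumption 1 with $N=\infty$. For the networks of Section 3, $N$ is proportional to the population size. Assumption 2 permits homophily and lets coupons change who is recruited, within bounded ratios.

A *rule* is a measurable map $\pi:\mathcal X\to\mathcal A$, and we write $\pi(a\mid x)=\mathbb I\{\pi(x)=a\}$. We also use the random rule $\pi_0(a\mid x)=1/K$. Put
$$M_\pi(u,\cdot)=\sum_a\pi\{a\mid x(u)\}\,M_a(u,\cdot).$$
A kernel lying between two positive multiples of $\rho$ has a bounded positive eigenfunction (Birkhoff, 1957). Thus $M_\pi h_\pi=\lambda_\pi h_\pi$, and we normalize by $\rho(h_\pi)=1$. The eigenvalue $\lambda_\pi$ is the growth factor per wave. Write $\lambda_0=\lambda_{\pi_0}$.

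**Assumption 3 (Supercritical baseline).** $\lambda_0\ge m$.

Individual allocations may be subcritical. Let $\Pi$ be any nonempty class of rules, and set $\lambda_*=\max(\lambda_0,\sup_{\pi\in\Pi}\lambda_\pi)$.

**Assumption 4 (The class contains an optimal rule).** Some $\pi^*\in\Pi$ satisfies $M_ah_{\pi^*}\le\lambda_{\pi^*}h_{\pi^*}$ for all $a$.

This is the Bellman equation for the growth rate. It holds, for example, if $M_a(u,\cdot)=r\{x(u),a\}M(u,\cdot)$ for an arbitrary latent kernel $M$, and $\Pi$ contains a rule that maximizes $r(x,\cdot)$ at each $x$. We drop it in Section 3.

Let $Z_j$ be the size of wave $j$ and $S_j=Z_0+\dots+Z_j$. For $n\ge s$, define
$$T(n)=\min\{j:S_j\ge n\},\qquad t_*(n)=\frac{\log(n/s)}{\log\lambda_*},$$
with $T(n)=\infty$ if recruitment stops first. We call $T(n)-t_*(n)$ the *delay*. Throughout, $c$ and $C$ denote positive constants that depend only on $(K,L,m,\kappa)$. The next result justifies the benchmark $t_*$.

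**Proposition 1.1.** Suppose Assumptions 1–3 hold and $s\le n\le N$. Every fixed rule in $\Pi$ satisfies
$$\mathbb P\{T(n)\le t_*(n)-t\}\le Cm^{-t}\qquad(t\ge0).$$
Under Assumption 4, so does every strategy.

## 2 Reinforcement Learning for Fast Recruitment

Define the distance between two rules by $d(\pi,\pi')=\nu\{\pi\ne\pi'\}$. Call a sequence of nonempty sets $\Pi_0,\Pi_1,\ldots\subseteq\Pi$ *admissible* if $\log_2|\Pi_k|\le s2^k$ for all $k$.

Our design takes an admissible sequence and a *schedule* $\mathcal B\subseteq\{1,2,\dots\}$. It also uses integers $q$, $B$ and $\ell$, which depend only on $(K,L,m,\kappa)$ and are fixed in Section 7.

1. **Probe.** For each $b\in\mathcal B$, the first $sB^b$ members of wave $\ell b$ who belong to no earlier probe are the founders of probe $b$. If there are fewer, all are taken. The probe consists of the founders and their descendants down to depth $H=qb$. Its members receive allocations from $\pi_0$.

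2. **Evaluate.** For a descendant $i$ at depth $k\le H+1$, let $w_i(\pi)$ be the product of $K\pi(A_v\mid X_v)$ over its $k$ ancestors $v$ in the probe. Let $\widehat Z_k(\pi)$ be the sum of these weights at depth $k$, and put
$$\widehat\lambda_b(\pi)=\widehat Z_{H+1}(\pi)/\widehat Z_H(\pi),$$
with $0/0=0$. Let $\widehat\pi_b$ maximize $\widehat\lambda_b$ over $\mathcal C_b=\{\pi_0\}\cup\Pi_0\cup\dots\cup\Pi_b$.

3. **Implement.** All other members of wave $j$ follow $\sigma_j=\widehat\pi_{b(j)}$, where $b(j)$ is the largest $b\in\mathcal B$ with $3\ell b\le j$. If there is no such $b$, then $\sigma_j=\pi_0$.

Step 2 evaluates all rules on one randomized tree, an idea of Kearns et al. (2000). It truncates the importance weights by appeal to mixing, as in Hu and Wager (2023). The weights grow exponentially with depth, but the sample grows exponentially with time and pays for them. The design does not use $n$ or $N$.

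### 2.1 Delay Bounds

For $s\le n\le\infty$, define
$$\gamma_{s,n}(\Pi)=\inf_{(\Pi_k)\ \mathrm{admissible}}\ \sup_{\pi\in\Pi}\ \sum_{0\le k\le\log_2(n/s)}d(\pi,\Pi_k).$$
Talagrand's functional $\gamma_\alpha$, in its formulation through approximating sets, weights the $k$th term by $2^{k/\alpha}$. Thus $\gamma_{1,\infty}$ is its endpoint $\alpha=\infty$.

**Theorem 2.1.** Let $\Pi$ be any class of rules.

(a) Under Assumptions 1–4, run the design with $\mathcal B=\{1,2,\dots\}$. With probability at least $1-Ce^{-cs}$, simultaneously for all $s\le n\le cN$,
$$T(n)-t_*(n)\le C\Big\{1+\sum_{0\le k\le\log_2(n/s)}d(\pi^*,\Pi_k)\Big\}.$$

(b) For every design and all $s\le n<\infty$, there is a population satisfying Assumptions 1–4 with $N=\infty$ in which, with probability at least $3/4$,
$$T(n)-t_*(n)\ge c\,\gamma_{s,n}(\Pi)-C .$$

The populations in (b) have no latent traits, homophily or depletion. Within our assumptions, these three features therefore affect only the constants.

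Let $\mathcal D_{s,n}(\Pi)$ be the minimax median delay. The infimum is over designs, and the supremum is over populations satisfying Assumptions 1–4 with $N=\infty$.

**Corollary 2.2.** For all $C\le s\le n<\infty$,
$$c\,\gamma_{s,n}(\Pi)-C\le\mathcal D_{s,n}(\Pi)\le C\{\gamma_{s,n}(\Pi)+1\}.$$
For each such $s$, $\sup_n\mathcal D_{s,n}(\Pi)<\infty$ if and only if $\gamma_{1,\infty}(\Pi)<\infty$.

For finite classes we can also identify the worst-case leading constant.

**Corollary 2.3.** Let $V=\log_K|\Pi|$, and suppose $s\le V\le n\le cN$. Under Assumptions 1–4, some design satisfies, with probability at least $1-Ce^{-cs}$,
$$T(n)-t_*(n)\le\Big(\frac1{\log\lambda_0}-\frac1{\log\lambda_*}\Big)\log\frac Vs+C .$$
Conversely, let $\nu$ be uniform on a set $\mathcal X$ of $V$ points, and let $\Pi$ consist of all rules. Then for every design there is a population satisfying Assumptions 1–4 in which the reverse inequality, with $-C$ in place of $C$, has probability at least $3/4$.

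Bounded delay requires exploration to fade. In the populations of Theorem 2.1(b), a design that gives every allocation probability at least $\epsilon$ has $\mathbb EZ_j\le s(\lambda_*-c\epsilon)^j$. Clipping at a fixed level, which Weltz et al. (2025) use to support estimation, thus gives a delay of at least order $\log n$.

### 2.2 Examples of Policy Classes

Let $\mathcal H(\epsilon)$ be the base-two logarithm of the smallest number of members of $\Pi$ that cover $\Pi$ at radius $\epsilon$. Then
$$\sup_{0<\epsilon<1}\epsilon\Big\{\log_2\frac{\mathcal H(\epsilon)}s-1\Big\}\le\gamma_{s,\infty}(\Pi)\le1+\int_0^1\log_2^+\frac{\mathcal H(\epsilon)}s\,d\epsilon. \tag{1}$$
For the upper bound, let each $\Pi_k$ be a cover of nearly minimal radius. The minimal radii sum to at most $\int_0^1\#\{k:s2^k<\mathcal H(\epsilon)\}\,d\epsilon$. For the lower bound, if $\mathcal H(\epsilon)>s2^k$, then $\Pi_0\cup\dots\cup\Pi_{k-1}$ is too small to be a cover. Some rule therefore contributes at least $k\epsilon$.

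In the following examples $K=2$, and orders of magnitude refer to large $p$.

**Linear rules.** Threshold rules in $p$ covariates have $\mathcal H(\epsilon)\le Cp\log(2/\epsilon)$ (Haussler, 1995), so $\gamma_{1,\infty}=O(\log p)$. This order is exact if $\nu$ has a rotation-invariant density, because there are $e^{cp}$ directions at mutual angles of at least $60^\circ$.

**All rules on $p$ binary covariates.** For uniform $\nu$, $\mathcal H(\epsilon)\le2^p$ and $\mathcal H(1/4)\ge c2^p$. Hence $\gamma_{1,\infty}$ is of order $p$.

**Very large classes.** If $\log\mathcal H(\epsilon)$ is of order $\epsilon^{-a}$, the delay is bounded for $a<1$ and unbounded for $a>1$.

**The borderline case.** At $a=1$ the order of the entropy does not decide. Divide $\mathcal X$ into blocks of measure $2^{-i}$, $i\ge1$, and divide block $i$ into $2^{2^i}$ equal cells. Let $\Pi'$ consist of the rules that are constant on cells. Let $\Pi''\subset\Pi'$ consist of those equal to a default rule outside a single block. Both classes have $\log\mathcal H(\epsilon)$ of order $1/\epsilon$.

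For $\Pi''$, let $\Pi_k$ contain the default and the rules that vary on a block with $2^i<k$. A rule that varies on block $i$ contributes at most $(2^i+1)2^{-i}$, so $\gamma_{1,\infty}(\Pi'')\le2$.

For $\Pi'$, assign the cells independently at random. If $k\le2^i-5$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$, every member of $\Pi_k$ is wrong on at least a quarter of block $i$. Hence
$$\gamma_{1,\infty}(\Pi')\ge\tfrac18\sum_i(2^i-4)_+2^{-i}=\infty .$$

## 3 Misspecified Classes and Finite Networks

Without Assumption 4, two rules with the same growth rate may build up samples of different composition. Each change of rule can then cost a constant factor in sample size, so we update less often. Write $\log^*$ for the iterated logarithm.

**Theorem 3.1.** Suppose Assumptions 1–3 hold. Each bound below holds with probability at least $1-Ce^{-cs}$, simultaneously for all $s\le n\le cN$.

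(a) With $\mathcal B=\{1,2,4,\dots\}$,
$$T(n)-t_*(n)\le C\Big\{1+\log\log(3n)+\sup_{\pi\in\Pi}\sum_{0\le k\le\log_2(n/s)}d(\pi,\Pi_k)\Big\}.$$

(b) If $\mathcal H(\epsilon)\le V\epsilon^{-p}$ on $(0,1]$, with $V\ge2$ and $p$ a positive integer, then a suitable admissible sequence and schedule give
$$T(n)-t_*(n)\le C(\log V+p+\log^*n).$$

We now verify Assumption 1 for a network. The population consists of the seeds and the points of a Poisson process on $\mathcal U$ with intensity $N_0\rho$. Individuals with states $u$ and $u'$ are linked independently with probability $W(u,u')/N_0$, where $W\le\bar w\le N_0$. A participant recruits at most $L$ of their unenrolled neighbors. The choice follows any fixed random mechanism based on the participant's state, the allocation, and the states of these neighbors. Let $M_a(u,\cdot)$ be the mean measure of the recruits when the neighbors form a Poisson process with intensity $W(u,\cdot)\rho$.

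**Proposition 3.2.** Under any strategy, this study agrees with probability at least $1-e^{-s}$ with a process that satisfies Assumption 1 for $N=N_0/\{L\bar w(3\bar w+1)\}$.

The kernel bounds of Assumption 2 hold for some $\kappa$ if $W$ is bounded away from zero and a lone neighbor is recruited with probability at least $p_0>0$. Indeed,
$$p_0e^{-\bar w}W(u,\cdot)\rho\le M_a(u,\cdot)\le W(u,\cdot)\rho .$$
Under their remaining assumptions, Proposition 1.1, Theorem 2.1(a) and Theorem 3.1 therefore apply until a constant fraction of the network has been recruited.

## 4 Discussion

In a well-mixed, supercritical study, the time lost to learning is governed by the geometry of the policy class. For familiar classes that contain an optimal rule, it does not grow with the sample size.

Our constants are not optimized, and the design maximizes over large finite sets, so it is not intended for use as it stands. Time is counted in waves, and the prices of incentives are not modeled. We do not know whether the terms $\log\log n$ and $\log^*n$ in Theorem 3.1 can be removed. The best dependence on $\kappa$, which matters for networks with severe bottlenecks, is also open.

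---

# Supplemental Materials

## 5 Supporting Lemmas

Let $\mathbf Z_j$ be the counting measure of the states in wave $j$. For $i$ in wave $j$,
$$e_i/N\le\epsilon_j:=(L+1)S_j/N .$$
We use the martingale form of Hoeffding's (1963) inequality. If $k$ martingale differences lie in predictable intervals of length $r$, their sum exceeds $r\sqrt{ky}$ in absolute value with probability at most $2e^{-2y}$.

**Lemma 5.1.** Let $\theta=1-\kappa^{-2}$. Under Assumptions 1 and 2:

(i) $\sup h_\pi\le\kappa^2\inf h_\pi$.

(ii) $|M_\pi^{k+1}1-\lambda_\pi M_\pi^k1|\le L\kappa^2\theta^kM_\pi^k1$ pointwise.

(iii) $|\lambda_\pi-\lambda_\sigma|\le\kappa^6d(\pi,\sigma)$ for $\pi,\sigma\in\Pi$.

(iv) Under Assumption 4, $\lambda_*=\lambda_{\pi^*}$. Put $h_*=h_{\pi^*}$ and $g_\sigma=\lambda_*h_*-M_\sigma h_*$. Then $0\le g_\sigma\le\kappa$ and $\rho(g_\sigma)\le\kappa^4(\lambda_*-\lambda_\sigma)$.

Parts (i), (ii) and (iv) include the rule $\pi_0$.

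*Proof.* Part (i) follows from $\lambda_\pi h_\pi=M_\pi h_\pi\in[\kappa^{-1},\kappa]$. The Markov kernel
$$P(u,du')=\frac{M_\pi(u,du')h_\pi(u')}{\lambda_\pi h_\pi(u)}$$
dominates $\kappa^{-2}h_\pi\rho$. It therefore contracts oscillations by the factor $\theta$ and has an invariant law. We have $M_\pi^k1=\lambda_\pi^kh_\pi\phi_k$, where $\phi_k=P^k(1/h_\pi)$. Since $\phi_{k+1}$ lies between $\inf\phi_k$ and $\sup\phi_k$, we get $|\phi_{k+1}/\phi_k-1|\le\kappa^2\theta^k$. Together with $\lambda_\pi\le L$, this proves (ii).

Divide the invariant law by $h_\pi$ and normalize. This gives a probability measure $\mu_\pi$ with $\mu_\pi M_\pi=\lambda_\pi\mu_\pi$. By Assumption 2, $\kappa^{-2}\rho\le\mu_\pi\le\kappa^2\rho$. We then have a multiplicative form of the performance difference identity of Kakade and Langford (2002):
$$(\lambda_\pi-\lambda_\sigma)\,\mu_\sigma(h_\pi)=\mu_\sigma\{(M_\pi-M_\sigma)h_\pi\}.$$
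Here $\mu_\sigma(h_\pi)\in[\kappa^{-2},\kappa^2]$. For $\pi,\sigma\in\Pi$, the integrand on the right is at most $\kappa$ in absolute value. It vanishes outside a set of $\rho$-measure at most $\kappa d(\pi,\sigma)$, which gives (iii). For $\pi=\pi^*$ the integrand is nonnegative, which gives (iv). ∎

The next lemma is the usual greedy covering argument.

**Lemma 5.2.** Let $r:\Pi\to[0,\infty)$ and $\delta>0$. Call $\pi$ and $\pi'$ *separated* if $d(\pi,\pi')>r(\pi)+r(\pi')+2\delta$. Suppose every pairwise separated family has at most $Q$ members. Then some $\Pi'\subseteq\Pi$ with $|\Pi'|\le Q$ satisfies $d(\pi,\Pi')\le2r(\pi)+3\delta$ for all $\pi\in\Pi$.

*Proof.* Among the rules separated from all those chosen so far, choose one whose value of $r$ is within $\delta$ of the infimum. This stops after at most $Q$ steps. Given $\pi$, let $\pi'$ be the first chosen rule not separated from it. Then $r(\pi')\le r(\pi)+\delta$, and the bound follows. ∎

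## 6 Proofs of Propositions 1.1 and 3.2

*Proof of Proposition 1.1.* Take $h=h_\pi$ for a fixed rule and $h=h_*$ for a general strategy. Given the history before wave $j$ is processed, the mean of $\mathbf Z_{j+1}(h)$ is at most $(\lambda_*+\kappa^2\epsilon_j)\mathbf Z_j(h)$.

Let $J=\lfloor t_*(n)-t\rfloor$, which we may assume is nonnegative. Let $\tau$ be the first $j$ with $S_j\ge n\lambda_*^{j-J}$. For $j<\tau$ we have $\epsilon_j\le(L+1)\lambda_*^{j-J}$. Hence
$$\mathbf Z_j(h)\Big/\prod_{k<j}\big\{\lambda_*+\kappa^2(L+1)\lambda_*^{k-J}\big\},$$
stopped at $\tau\wedge J$, is a nonnegative supermartingale. Its denominator is at most $C\lambda_*^j$.

If $T(n)\le J$, then $\tau\le J$. Summing a geometric series shows that some $j\le\tau$ then has $Z_j\ge(1-1/m)n\lambda_*^{j-J}$. By the maximal inequality, this has probability at most $Cs\lambda_*^J/n\le Cm^{-t}$. ∎

*Proof of Proposition 3.2.* Reveal a participant's edges to unenrolled individuals when that participant is processed. Call a non-seed *exposed* once it has been revealed as a neighbor. Before step $i$, the unexposed individuals form a Poisson process with intensity
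$$N_0\prod_{v<i}\{1-W(U_v,\cdot)/N_0\}\,\rho .$$
The unexposed neighbors of $i$ are thus Poisson. Their intensity is at most $W(U_i,\cdot)\rho$, and falls short of it by at most $\bar w^2e_i/N_0$ in total mass.

Let $E_i$ be the number exposed in the first $i$ steps. Then $\exp(E_i-2\bar wi)$ is a supermartingale. So, with probability at least $1-e^{-s}$, we have $E_i\le2\bar wi+s$ for all $i$. If this bound ever fails, continue with the exact branching process.

Until then $E_{i-1}\le(2\bar w+1)e_i$, because $e_i\ge\max(i,s)$. The edges from $i$ to exposed, unenrolled individuals have not been examined. One of them is present with probability at most $\bar w(2\bar w+1)e_i/N_0$. The unenrolled neighbors of $i$ can therefore be coupled with the ideal Poisson process, with failure probability at most $\bar w(3\bar w+1)e_i/N_0$. Since $0\le\xi_i(f)\le L$, Assumption 1 follows. ∎

## 7 Proofs of Theorems 2.1(a) and 3.1

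### 7.1 Constants

Put $\zeta=(m-m^{3/4})/2$, $\eta=\zeta/(3\kappa^2)$ and $C_1=\kappa^4/(1-m^{-1/2})$. Note that $\eta<1$. Choose the following, in order.

- $\beta\in(0,1/4]$ with $2L(\kappa^2+8)\beta\le\zeta$.
- $q\ge1$ with $\theta^q\le\beta$. Set $G=(\kappa KL^2)^{2q}$.
- $B\ge4G^2/\beta^2$.
- $c_0,\alpha\in(0,1)$ with $(L+1)c_0\le\eta$ and $L\kappa^2\{\alpha(j+1)m^{-j/2}\}^{1/2}\le\eta$ for all $j\ge0$.
- $\ell\ge\max(q,2)$ so large that
$$m^{3\ell/4}\ge\kappa^2,\quad BL^q\le m^{\ell/4},\quad 2L\kappa^4m^{-\ell/4}\le\eta,\quad G(L+1)C_1\kappa^4m^{-\ell/2}\le\beta .$$

Probe $b$ is complete once wave $2\ell b$ has been processed. In particular, $\sigma_j$ and $\sigma_{j+1}$ are both determined before wave $j$ is processed.

### 7.2 Concentration

**Waves.** Let $p_j$ be the fraction of wave $j$ that belongs to probes. Let $f$ be $h_{\sigma_j}$ or, under Assumption 4, one of $h_*$ and $g_{\sigma_{j+1}}$. Apply Hoeffding's inequality to the terms $\xi_i(f)\in[0,L\|f\|]$ of wave $j$, with $y=\alpha s(j+1)$. With probability at least $1-Ce^{-cs}$, for all nonempty waves $j$ and all these $f$,
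$$|\mathbf Z_{j+1}(f)-\mathbf Z_j(M_{\sigma_j}f)|\le\eta_j\|f\|Z_j,\qquad\eta_j=\epsilon_j+Lp_j+L\sqrt{\frac{\alpha s(j+1)}{Z_j}}. \tag{2}$$

**Probes.** Consider probe $b$, and suppose it has all $n_b=sB^b$ founders. Fix $\pi\in\mathcal C_b$ and $k\in\{H,H+1\}$. Let $z_k(\pi)$ be the sum of $M_\pi^k1(U_i)$ over the founders, so that $z_k(\pi)\ge n_b\kappa^{-H-1}$. Telescoping over depth gives
$$\widehat Z_k(\pi)-z_k(\pi)=\sum_{r<k}\ \sum_{i\text{ at depth }r}w_i(\pi)\Big\{K\pi(A_i\mid X_i)\,\xi_i(M_\pi^{k-r-1}1)-M_\pi^{k-r}1(U_i)\Big\}.$$

There are at most $n_bL^{H+1}$ terms, and they occur at predictable steps. Each lies in a predictable interval of length $(KL)^{H+1}$. Since $A_i$ is uniform, Assumption 1 bounds the absolute value of each conditional mean by $(KL)^{H+1}\epsilon_j$, where $j\le2\ell b$ is the wave of $i$.

Apply Hoeffding's inequality with $y=s2^{b+1}$, and note that $|\mathcal C_b|\le2^{s2^b+1}$ and $(\kappa KL^2)^{H+1}\le G^b$. Except with probability $8e^{-s2^b}$, for all these $\pi$ and $k$,
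$$\Big|\frac{\widehat Z_k(\pi)}{z_k(\pi)}-1\Big|\le G^b\Big(\epsilon_{2\ell b}+\sqrt{2^{b+1}/B^b}\Big)\le G^b\epsilon_{2\ell b}+\beta^b. \tag{3}$$

From now on we work on the event that (2) holds for all nonempty waves and (3) holds for all probes with a full set of founders. It has probability at least $1-Ce^{-cs}$. The rest of the argument is deterministic.

### 7.3 Growth and Accuracy

**Lemma 7.1.** Let $\overline T=T(c_0N)$, with $\overline T=\infty$ if $N=\infty$. For all finite $i\le j\le\overline T$,
$$Z_j\ge\kappa^{-4}m^{(j-i)/2}Z_i. \tag{4}$$
For all $j<\overline T$,
$$\mathbf Z_{j+1}(h_{\sigma_j})\ge(\lambda_{\sigma_j}-\kappa^2\eta_j)\,\mathbf Z_j(h_{\sigma_j}),\qquad\lambda_{\sigma_j}-\kappa^2\eta_j\ge m^{3/4}. \tag{5}$$
If $j<\overline T$ and $\sigma_j=\widehat\pi_b$, then
$$\lambda_{\sigma_j}\ge\max_{\pi\in\mathcal C_b}\lambda_\pi-2L(\kappa^2+8)\beta^b. \tag{6}$$
Finally, $\sum_{j<\overline T}\eta_j\le C$.

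*Proof.* We use induction. Let $j<\overline T$, and suppose that (4) holds up to wave $j$ and (5) holds for earlier waves. Then, for $i\le j$,
$$Z_i\ge\kappa^{-4}sm^{i/2},\qquad S_i\le C_1Z_i .$$

There are no probes before wave $\ell$. In wave $i\ge\ell$ the probes require at most
$$\sum_{1\le b\le i/\ell}s(BL^q)^b\le2sm^{i/4}$$
participants. For $\ell\le i\le j$, this is at most a fraction $2\kappa^4m^{-i/4}\le\eta/L$ of the wave. Hence every probe launched so far has all its founders. Moreover, each of the three terms of $\eta_j$ is at most $\eta$, so $\kappa^2\eta_j\le\zeta$.

Suppose $\sigma_j=\widehat\pi_b$. Then $3\ell b\le j$, and (4) gives
$$S_{2\ell b}\le C_1\kappa^4m^{-\ell b/2}Z_{3\ell b}\le C_1\kappa^4m^{-\ell b/2}N .$$
So the right side of (3) is at most $2\beta^b\le1/2$. Since $z_{H+1}/z_H\le L$, the estimate $\widehat\lambda_b(\pi)$ is within $8L\beta^b$ of $z_{H+1}(\pi)/z_H(\pi)$. By Lemma 5.1(ii), that ratio is within $L\kappa^2\beta^b$ of $\lambda_\pi$. This proves (6).

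Because $\pi_0\in\mathcal C_b$, we obtain $\lambda_{\sigma_j}\ge m-\zeta$. This also holds when $\sigma_j=\pi_0$. Now (2) and Lemma 5.1(i) give (5).

Over $r$ consecutive waves with one rule, (5) and Lemma 5.1(i) show that the wave size grows by a factor of at least $\kappa^{-2}m^{3r/4}$. The rule changes only at multiples of $3\ell$. For a full block of $r=3\ell$ waves this factor is at least $m^{r/2}$. Any interval consists of full blocks and at most two partial ones. This proves (4) up to wave $j+1$ and completes the induction.

The bounds above on the last two terms of $\eta_j$ are summable in $j$. For the first term,
$$\sum_{j<\overline T}\epsilon_j\le(L+1)C_1\sum_{j<\overline T}Z_j/N\le C.\qquad∎$$

Fix $s<n\le c_0N$; the case $n=s$ is trivial. By (4), $T(n)$ is finite. Put $J=T(n)-1$, so that $Z_J<n$. Since $\lambda_*\ge m$, for any $R\ge0$,
$$\log(Z_J/s)\ge J\log\lambda_*-R\quad\Longrightarrow\quad T(n)-t_*(n)\le1+R/\log m. \tag{7}$$
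By (4) and $m^{3\ell/2}\ge\kappa^4\ge2$,
$$\lfloor J/(3\ell)\rfloor\le1+\log_2(n/s). \tag{8}$$
By (6) and Lemma 5.1(iii), if $j<J$ and $\sigma_j=\widehat\pi_b$, then
$$\lambda_\pi-\lambda_{\sigma_j}\le C\{d(\pi,\Pi_k)+2^{-b}\}\qquad(\pi\in\Pi,\ k\le b). \tag{9}$$

### 7.4 Proof of Theorem 2.1(a)

The rule may change in every block, so we cannot afford a constant factor for each change. Instead we follow the single quantity $\mathbf Z_j(h_*)$.

For $1\le j<J$, apply (2) at wave $j-1$ with $f=g_{\sigma_j}$. Using Assumption 2, Lemma 5.1(iv) and (4), we get
$$\mathbf Z_j(g_{\sigma_j})\le\kappa\{\rho(g_{\sigma_j})+\eta_{j-1}\}Z_{j-1}\le C(\lambda_*-\lambda_{\sigma_j}+\eta_{j-1})Z_j .$$
Next apply (2) at wave $j$ with $f=h_*$, and recall that $M_{\sigma_j}h_*=\lambda_*h_*-g_{\sigma_j}$. The ratio $R_j=\mathbf Z_{j+1}(h_*)/\mathbf Z_j(h_*)$ then satisfies
$$R_j\ge\lambda_*-C(\lambda_*-\lambda_{\sigma_j}+\eta_{j-1}+\eta_j).$$

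By (4), $R_j\ge\kappa^{-6}$ for all $0\le j<J$. Hence $\log(\lambda_*/R_j)\le\kappa^6(\lambda_*-R_j)_+$. Summing over $j$ and using Lemma 7.1 gives
$$\log(Z_J/s)\ge J\log\lambda_*-C-C\sum_{j<J}(\lambda_*-\lambda_{\sigma_j}).$$
The initial rule $\pi_0$ and each $\widehat\pi_b$ are in force for $3\ell$ waves. Apply (9) with $\pi=\pi^*$ and $k=b$, and conclude by (7) and (8). ∎

### 7.5 Proof of Theorem 3.1

Let $Q$ be the number of updates before wave $J$. Multiply the inequalities (5), paying a factor $\kappa^2$ for each of the $Q+1$ stretches between updates. For every $\pi\in\Pi\cup\{\pi_0\}$ this gives
$$\log(Z_J/s)\ge J\log\lambda_\pi-C(1+Q)-\sum_{j<J}(\lambda_\pi-\lambda_{\sigma_j})_+. \tag{10}$$
For $\pi=\pi_0$, inequality (9) holds without the distance term. We bound the last two terms of (10) uniformly in $\pi$, take the supremum over $\pi$, and apply (7).

(a) If $b=\lfloor j/(3\ell)\rfloor\ge1$, then $b(j)\ge b/2$. Use (9) with $k=\lfloor b/2\rfloor$. Each $k$ occurs for at most $6\ell$ waves. By (8), $Q\le C\{1+\log\log(3n)\}$.

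(b) For $b\ge\log_2V$, let $\Pi_b$ be a smallest cover of radius $(V2^{-b})^{1/p}$. Use singletons for smaller $b$. This sequence is admissible. Take the schedule
$$b_i=\lceil\log_2V\rceil+px_i,\qquad x_1=8,\quad x_{i+1}=2^{x_i/2}.$$
The waves before the first update contribute at most $Cb_1$ to the sum in (10). By (9), the waves that use $\widehat\pi_{b_i}$ contribute at most $Cpx_{i+1}2^{-x_i}=Cp2^{-x_i/2}$. These bounds sum to at most $Cp$. Finally, $x_{i+2}\ge2^{x_i}$, so (8) gives $Q\le C(1+\log^*n)$. ∎

## 8 Proof of Theorem 2.1(b)

**The populations.** Let $\Delta=\min(1,L-m)$. For $\pi\in\Pi$, take $\mathcal U=\mathcal X$, and let $X_1,X_2,\dots$ be independent with law $\nu$. Participant $i$ recruits $L-Y_i$ people. Here $Y_i=0$ if $A_i=\pi(X_i)$, and otherwise $Y_i$ is an independent Bernoulli($\Delta$) variable. Assumptions 1–4 hold with $N=\infty$, $\rho=\nu$, $\pi^*=\pi$, $h_*=1$ and $\lambda_*=L$. Recruitment never stops.

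If $t_*(n)<2$, then $\gamma_{s,n}\le C$ and there is nothing to prove. Otherwise put $J=\lfloor t_*(n)\rfloor-1$.

**A design defines random approximating sets.** The counting step here follows Benedek and Itai (1991). Let $\omega$ consist of the design's randomness and the whole sequence $(X_i)$. Its law does not depend on $\pi$.

We can write $A_i=\widetilde\pi_i(X_i)$, where the rule $\widetilde\pi_i$ is determined by the design's randomness and $(X_v,Y_v)_{v<i}$. Let $F_k(\omega)$ be the set of all the rules $\widetilde\pi_i$ with $i\le sL^{k+1}$ obtained as $(Y_v)_{v<i}$ ranges over all binary strings. These rules need not lie in $\Pi$. We have $\log_2|F_k|\le sL^{k+1}$, and every rule used in wave $k$ belongs to $F_k$.

**Removing the randomness.** Let $t\ge0$. Suppose that, for every $\pi\in\Pi$, the event
$$E_\pi=\Big\{\sum_{k<J}d(\pi,F_k)\le t\Big\}$$
has probability at least $1/8$. Put $r_k(\pi)=2\,\mathbb E\{d(\pi,F_k)\mid E_\pi\}$. Then $\sum_{k<J}r_k(\pi)\le2t$. By Markov's inequality, the closed ball of radius $r_k(\pi)$ about $\pi$ meets $F_k$ with probability at least $1/16$.

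If $Q$ of these balls are disjoint, taking expectations gives $Q/16\le2^{sL^{k+1}}$. Lemma 5.2 with $\delta=2^{-k}$ therefore yields deterministic sets $\Pi_k'\subseteq\Pi$ with
$$\log_2|\Pi'_k|\le sL^{k+1}+4,\qquad\sup_{\pi\in\Pi}\sum_{k<J}d(\pi,\Pi'_k)\le4t+6 .$$

Let $a=\lceil\log_2L\rceil$ and $k(l)=\lfloor(l-2)/a\rfloor-1$. Set $\Pi_l=\Pi'_{k(l)}$ when $0\le k(l)<J$, and use a singleton otherwise. In the first case $sL^{k(l)+1}+4\le s2^l$, so the sequence is admissible.

For $l\le\log_2(n/s)$ we have $k(l)\le J$, so at most $2a+2$ of these indices receive singletons. Each $k$ is used at most $a$ times. Hence
$$\gamma_{s,n}(\Pi)\le4at+8a+2 .$$

Now take $t=\{\gamma_{s,n}(\Pi)-8a-3\}/(4a)$. The last inequality then fails, so some $\pi\in\Pi$ satisfies
$$\mathbb P\Big\{\sum_{k<J}d(\pi,F_k)>t\Big\}\ge\frac78. \tag{11}$$
If $t<0$, then (11) is trivial. Fix this $\pi$.

**Errors cause delay.** Define
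$$\Lambda=\sum_{k<J}\frac1{Z_k}\sum_{i\text{ in wave }k}Y_i,\qquad\overline\Lambda=\sum_{k<J}\frac\Delta{Z_k}\sum_{i\text{ in wave }k}d(\pi,\widetilde\pi_i).$$
Given the design's randomness and $(X_v,Y_v)_{v<i}$, the variable $Y_i$ has mean $\Delta d(\pi,\widetilde\pi_i)$, and the size of its wave is known. Since $e^{-y}\le1-y/2$ on $[0,1]$, iterated conditioning gives $\mathbb E\exp(\overline\Lambda/2-\Lambda)\le1$. Thus $\Lambda\ge\overline\Lambda/2-\log8$ with probability at least $7/8$.

Also $\overline\Lambda\ge\Delta\sum_{k<J}d(\pi,F_k)$. Combining this with (11), we get, with probability at least $3/4$,
$$\Lambda\ge\Delta t/2-\log8 .$$

Since $Z_{k+1}=LZ_k-\sum_{i\text{ in wave }k}Y_i$, we have $Z_j\le sL^je^{-\Lambda/L}$ for all $j\ge J$. The waves before $J$ contain at most $sL^J\le n/2$ participants. Therefore $S_j\ge n$ requires $2sL^je^{-\Lambda/L}\ge n/2$. It follows that
$$T(n)-t_*(n)\ge\frac{\Lambda/L-\log4}{\log L}\ge c\,\gamma_{s,n}(\Pi)-C.\qquad∎$$

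## 9 Proofs of Corollaries 2.2 and 2.3

*Proof of Corollary 2.2.* The two-sided bound follows from Theorem 2.1 once $Ce^{-cs}\le1/4$. Shifting indices gives
$$\gamma_{s,n}\le\gamma_{s,\infty}\le\gamma_{1,\infty}\le\gamma_{s,\infty}+\lceil\log_2s\rceil .$$
It remains to show that $\Gamma=\sup_{n<\infty}\gamma_{s,n}<\infty$ implies $\gamma_{s,\infty}<\infty$.

For each integer $n\ge s$, choose an admissible sequence $(\Pi_k^n)$ whose value in the definition of $\gamma_{s,n}$ is at most $\Gamma+1$. Let $r_k(\pi)$ be the limit of $d(\pi,\Pi_k^n)$ along a fixed free ultrafilter in $n$. Then $\sum_kr_k(\pi)\le\Gamma+1$.

Consider a finite family that is separated for $r=r_k$ and $\delta=2^{-k}$. For some $n$, each member $\pi$ is within $r_k(\pi)+\delta$ of a point of $\Pi_k^n$, and these points are distinct. So the family has at most $2^{s2^k}$ members. Lemma 5.2 gives $\gamma_{s,\infty}\le2(\Gamma+1)+6$. ∎

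*Proof of Corollary 2.3.* Use $\pi_0$ until the first wave $J_1$ of size at least $\log_2|\Pi|$. Apply (10) with the empty schedule; its derivation is valid for any $J<\overline T$. With probability at least $1-Ce^{-cs}$, it gives
$$\min\{J_1,T(n)\}\le\frac{\log(V/s)}{\log\lambda_0}+C .$$
If $T(n)\le J_1$, we are done.

Otherwise restart the design of Theorem 2.1(a), treating the $s'=Z_{J_1}\ge V$ members of that wave as seeds. There are at most $C_1s'$ earlier participants. So Assumption 1 holds for the restarted study with $N/(1+C_1)$ in place of $N$. The sequence $\Pi_k=\Pi$ is now admissible. With probability at least $1-Ce^{-cs}$, at most $\log(n/V)/\log\lambda_*+C$ further waves are needed. Adding the two times and subtracting $t_*(n)$ proves the upper bound.

For the converse, use the populations of Section 8, with $\pi$ drawn uniformly from $\Pi$. They all have $\lambda_*=L$ and $\lambda_0=L-\Delta(1-1/K)$. Given the earlier observations, $X_i$ is a new point with probability at least $1-e_i/V$. At a new point, the allocation differs from $\pi(X_i)$ with probability $1-1/K$. The conditional mean number of recruits is therefore at most $\lambda_0+e_i/V$.

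The proof of Proposition 1.1 now applies with $h=1$, with $\lambda_0$ in place of $\lambda_*$, and with $n=N=V$. It gives $T(V)\ge\log(V/s)/\log\lambda_0-C$ with probability at least $3/4$ on average over $\pi$, and hence for some $\pi$. Finally, $S_{T(V)}\le(L+1)V$ and $S_{j+k}\le2L^kS_j$. Thus $T(n)\ge T(V)+\log(n/V)/\log L-C$, which completes the proof. ∎
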